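# A Cube-Root Law for Twisted Sequential Monte Carlo in Interacting Particle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twisted sequential Monte Carlo (tSMC) is applied to latent interacting particle systems with thousands of coordinates and a few dozen particles, far from the regime in which it is known to converge. We determine what the continuous-time algorithm computes there. For a finite-range system with $d$ coordinates and an inexact twist, $N$ particles move the output away from the proposal by a Kullback–Leibler divergence of exact order $d^{1/3}(\log N)^{2/3}$, for all $2\le N\le e^{cd}$. As $d\to\infty$, they act on spatial statistics like a single trajectory whose twist looks ahead by an additional time $\kappa_N\mathcal E_t^{-1/3}$. Here $\mathcal E_t$ measures the error of the twist, and $\kappa_N$ does not depend on the model. We prove that $\kappa_N\sim(6\log N)^{1/3}$, which also establishes the predicted speed of a fitness wave in a population of fixed size. The resulting correction is polynomially larger than any that importance sampling can make, but it can have the wrong sign.

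## 1 INTRODUCTION

Epidemics, wildfires and other spreading processes are usually seen only through noisy snapshots. Migliorini and Smyth (2026) model them as latent interacting particle systems (IPSs) and infer their trajectories by tSMC (Guarniero et al., 2017; Heng et al., 2020). A learned twist function steers the proposal toward future observations, and resampling is meant to correct the errors of the twist.

The basic question is how much of this correction takes place. Their tSMC experiments use between 5 and 25 particles for as many as 4096 coordinates. A fixed error per coordinate makes their bound on the effective sample size exponentially small in $d$. Limit theorems as $N\to\infty$ do not describe this regime. Results on weight collapse show that the sampler is inexact, but do not identify its output. We answer the question through the following contributions:

- We prove matching upper and lower bounds on how far resampling moves the proposal, from two particles to exponentially many (Theorem 1). No weak-interaction or ergodicity assumption is needed.
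- We identify the correction. To leading order, **the particles are equivalent to extending the look-ahead of the twist by a time $\kappa_N\mathcal E_t^{-1/3}$** (Theorem 3). This gives a two-term expansion of the log-likelihood estimate (Corollary 4).
- We prove that $\kappa_N\sim(6\log N)^{1/3}$ (Theorem 2). This is the law of adaptation predicted in the physics literature (Tsimring et al., 1996; Cohen et al., 2005; Hallatschek, 2011). To our knowledge, it had not been proved for a population of fixed size.

Related work is discussed in Appendix A.

## 2 BACKGROUND

### 2.1 Latent interacting particle systems

Let $\mathcal Z=\mathcal V^d$, where $\mathcal V$ is finite and the coordinates are the vertices of a graph. Write $z^{i\to v}$ for $z$ with coordinate $i$ set to $v$, and put $\nabla_{iv}f(z)=f(z^{i\to v})-f(z)$. The prior $P$ has initial law $p_0$ and generator
$$L^P_tf(z)=\sum_{i,v}r_{i,t}(v\mid z)\,\nabla_{iv}f(z).$$
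Observations at times $0<\tau_1<\dots<\tau_K=T$ give positive potentials $G_k$, and the posterior is $P^\star\propto\prod_kG_k(Z_{\tau_k})\,P$. We set $\tau_0=0$.

We consider a sequence of models indexed by $d$, with $\mathcal V$ and the observation times fixed. Constants $c,C>0$ do not depend on $d$ or $N$ unless stated, and may change between lines. A function is **extensive** if it equals $\sum_if_i$, where $|f_i|\le C$ and $f_i$ depends only on coordinates within distance $C$ of $i$. The number of infected nodes and the burned area are examples.

### 2.2 Twisted SMC in continuous time

**Twist-induced proposal.** A twist is a positive function $h_t$ on $\mathcal Z$, with $h_T=1$. The proposal $Q$ starts from a law $q_0$ with the same support as $p_0$, and has rates
$$q_{i,t}(v\mid z)=r_{i,t}(v\mid z)\,h_t(z^{i\to v})/h_t(z).$$
Denote its generator by $L_t$ and its transition operators by $Q_{s,t}$. By Girsanov's formula, the log importance weight of a path is
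$$\int_0^TU_t(Z_t)\,dt+\sum_{k=0}^KW_k(Z_{\tau_k}),\qquad U_t=\frac{(\partial_t+L_t^P)h_t}{h_t},\tag{1}$$
where $W_0=\log(p_0h_0/q_0)$ and $W_k=\log(G_kh_{\tau_k}/h_{\tau_k^-})$ for $k\ge1$.

The **residual** $U_t$ vanishes for the exact twist. Define
$$\Gamma_t(f,g)=\sum_{i,v}q_{i,t}(v\mid\cdot)\,\nabla_{iv}f\,\nabla_{iv}g,\qquad \mathcal E_t(f,g)=\mathbb E_Q\,\Gamma_t(f,g)(Z_t).$$
Then $\mathcal E_t:=\mathcal E_t(U_t,U_t)$ is the mean rate of quadratic variation of the residual.

**Resampling.** The algorithm draws $N$ particles independently from $q_0$, and each moves according to $Q$. Between observation times, particle $b$ is overwritten by a copy of particle $a$, including its past, at rate $\pi_{ab}(x)$, where $x^a=U_t(Z_t^a)$. A bar denotes the average over particles. We require
$$\sum_b\pi_{ab}(x)=(x^a-\bar x)_+,\qquad\sum_a\pi_{ab}(x)=(\bar x-x^b)_+ .\tag{2}$$
We also require $\pi$ to be continuous, positively homogeneous of degree one, and invariant under a common shift of the $x^a$. An example is
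$$\pi_{ab}(x)=\frac{(x^a-\bar x)_+(\bar x-x^b)_+}{\sum_e(x^e-\bar x)_+}.$$
The rates (2) arise from systematic and SSP resampling at every step as the step size vanishes, when particles are partitioned about their mean (Chopin et al., 2022).

At each $\tau_k$, the particles are resampled with weights $e^{W_k}$ by any unbiased scheme. The output $\hat Z$ is the path of a uniformly chosen final particle, and $\hat P_N$ is its law. The unbiased likelihood estimate $\hat L_N$ is given by
$$\log\hat L_N=\int_0^T\bar U_t\,dt+\sum_{k=0}^K\log\frac1N\sum_ae^{W_k(Z^a_{\tau_k})},$$
with the last terms evaluated before resampling.

We use the following assumptions.

- **(A1) Locality.** The graph has bounded degree, the rates are bounded and have bounded range, and $\log h_t$ is extensive. The rates and the terms of $\log h_t$ have three bounded time derivatives on each $[\tau_k,\tau_{k+1})$.
- **(A2) Initial proposal.** The law $q_0$ is a product measure.
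- **(A3) Inexact twist.** $\mathcal E_t\ge cd$ for all $t<T$.

Rates may vanish, and the twist may depend on the observations in any way. Assumption (A3) says that the error per coordinate does not vanish as $d$ grows.

## 3 THE CUBE-ROOT LAW FOR TWISTED SMC

### 3.1 The size of the correction

**Theorem 1.** *Under (A1)–(A2), for $2\le N\le e^d$, every extensive $F$ and every $t\le T$,*
$$D_{\rm KL}(\hat P_N\,\|\,Q)\le C\,d^{1/3}(\log N)^{2/3},$$
$$\big|\mathbb EF(\hat Z_t)-\mathbb E_QF(Z_t)\big|\le C\,d^{2/3}(\log N)^{1/3}.$$
*If (A3) also holds and $N\le e^{cd}$, both inequalities can be reversed with $C$ replaced by $c$, the second for $F=U_t$ and some $t$.*

For a proof, see Appendix B.2.

Suppose the proposal misses a posterior expectation by $\eta$ per coordinate. Then halving this error requires $N\ge e^{c\eta^3d}$. For comparison, selecting one of $N$ independent paths gives a divergence of at most $\log N$, and hence a shift of at most $C\sqrt{d\log N}$. Resampling therefore raises the attainable correction per coordinate from $(\log N/d)^{1/2}$ to $(\log N/d)^{1/3}$.

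The exponent has a heuristic explanation. A lineage that anticipates the residual over a time $\theta$ pays relative entropy at rate $\theta^2d$, and waits a time $\theta$ for its reward. The population can carry a deficit of $\log N$, which suggests $\theta^3d\approx\log N$.

### 3.2 A universal constant

The **Brownian system** consists of $N$ standard Brownian motions $x^1,\dots,x^N$ on the line, where $x^b$ jumps to $x^a$ at rate $\pi_{ab}(x)$. It models a population of fixed size whose fitnesses change by many small mutations.

**Theorem 2.** *For each $N\ge2$ there is $\kappa_N\in(0,\infty)$ such that $x^a(t)/t\to\kappa_N$ in probability, for every $a$ and every initial state. For any choice of the rates $\pi$,*
$$\lim_{N\to\infty}\frac{\kappa_N}{(6\log N)^{1/3}}=1 .$$

For a proof, see Appendices B.3 and B.4. The constant $\kappa_N$ depends only on $N$ and $\pi$. For two particles it equals $3\cdot2^{-4/3}\mathrm{Ai}(0)\approx0.423$, where Ai is the Airy function.

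### 3.3 Particles as look-ahead

For a function $\theta:[0,T]\to[0,1]$, let $Q^\theta$ be the proposal started from $q_0$ and induced by the twist $h_te^{\theta_tU_t}$. Observe that
$$\frac{\partial}{\partial\theta}\Big|_{\theta=0}\log\mathbb E_P\big[h_{t+\theta}(Z_{t+\theta})\mid Z_t=z\big]=U_t(z).$$
To first order, the new twist runs the prior for a further time $\theta_t$ before consulting $h$.

**Theorem 3.** *Assume (A1)–(A3), fix $N\ge2$ and $t\le T$, and let $F$ be extensive. Set*
$$\theta_s=\kappa_N\,\mathcal E_s^{-1/3}.$$
*Then, as $d\to\infty$, the particles alive at time $t$ satisfy*
$$\mathbb E\max_a\big|F(Z^a_t)-\mathbb E_{Q^\theta}F(Z_t)\big|=o(d^{2/3}).\tag{3}$$
*In particular, the same holds for $F(\hat Z_t)$. Moreover, for any $\theta:[0,T]\to[0,1]$,*
$$\mathbb E_{Q^\theta}F(Z_t)=\mathbb E_QF(Z_t)+\int_0^t\theta_s\,\mathcal E_s(U_s,Q_{s,t}F)\,ds+O(d\|\theta\|_\infty^2).\tag{4}$$

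For a proof, see Appendix B.5. By Theorem 2, the additional look-ahead is approximately $(6\log N/\mathcal E_s)^{1/3}$ for large $N$.

**A single trajectory can go further.** The process $Q^\theta$ has local rates and can be simulated directly. Suppose that the correction of $F$ in Theorem 3 has exact order $d^{2/3}$. Take instead $\theta_s=\eta\,(d/\mathcal E_s)^{1/3}$, for a small constant $\eta$. By (4), this shifts the mean of $F$ in the same direction by order $\eta d$. By Theorem 1, tSMC with the original twist needs $e^{c\eta^3d}$ particles to match that shift.

### 3.4 The likelihood estimate

Let $\mathrm{ELBO}$ be the mean of (1) under $Q$, and define
$$A_s=\int_s^TQ_{s,t}U_t\,dt+\sum_{k:\tau_k>s}Q_{s,\tau_k}W_k,\qquad \mathcal G=\int_0^T\mathcal E_s^{-1/3}\,\mathcal E_s(U_s,A_s)\,ds .$$

**Corollary 4.** *Assume (A1)–(A3) and that the $W_k$ are extensive. For fixed $N\ge2$, as $d\to\infty$,*
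$$\mathbb E\,\big|\log\hat L_N-\mathrm{ELBO}-\kappa_N\,\mathcal G\big|=o(d^{2/3}).$$

For a proof, see Appendix B.5. The function $A_s$ is the expected future log weight. Resampling helps when the current residual is aligned with $A_s$, and hurts when the two are opposed.

## 4 AN EXAMPLE

**Model.** Let $z^i\in\{-1,1\}$ flip independently at rate $e^{2\eta z^i}$, where $\eta>0$, and let $p_0=q_0$ be uniform. Put $S(z)=\sum_iz^i$. Take one potential $G_1=e^{gS}$ at time $T$, and the twist $h_t=e^{\eta S}$ for $t<T$.

Every coordinate of the proposal flips at rate one. With $\lambda=\sinh2\eta$,
$$U_t=\text{const}-\lambda S,\qquad \mathcal E_t=4\lambda^2d,\qquad W_1=(g-\eta)S,\qquad Q_{s,t}S=e^{-2(t-s)}S .$$

**Results.** Writing $\rho=(1-e^{-2T})/2<T$, we obtain
$$\mathcal G=(4d)^{2/3}\lambda^{1/3}\Big[\tfrac12\lambda\,(T-\rho)-(g-\eta)\,\rho\Big].$$
If $g=\eta$, tSMC improves on the ELBO by order $d^{2/3}$. Importance sampling with the same number of paths improves on it by $O(\sqrt d)$.

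If $g$ is large, the twist understates the observation and $\mathcal G<0$. For every fixed $N\ge2$ and large $d$, the log-likelihood estimate is then worse than with one particle. The coefficient of the loss grows without bound in $N$, since $\kappa_N\to\infty$.

## 5 CONCLUSIONS

We showed that, in high dimensions, resampling in tSMC amounts to a short extension of the twist's look-ahead. The length of this extension grows as the cube root of $\log N$. Particles therefore cannot economically repair an error that is present at every coordinate, and the same type of correction is available by modifying the twist directly.

Our analysis concerns the continuous-time algorithm and twists of bounded range. It covers the TwistNet of Migliorini and Smyth (2026) with bounded, time-smooth embeddings and an affine read-out, but not with a general nonlinear read-out. Theorem 1 is uniform in $N$, whereas the constant $6^{1/3}$ is obtained by letting $d\to\infty$ first. Whether it is valid throughout $1\ll\log N\ll d$ remains open.

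## A Background

**SMC in high dimensions.** Del Moral and Miclo (2000) and Rousset (2006) analyze continuous-time particle methods as $N\to\infty$. Bengtsson et al. (2008) and Chatterjee and Diaconis (2018) locate the collapse of importance weights. Collapse can be avoided by tempering (Beskos et al., 2014) or, under weak interactions, by localization (Rebeschini and van Handel, 2015). Recent guarantees for guided samplers bound the error in terms of the particle count and the quality of the guidance (Zhu and Lu, 2026; Strasman et al., 2026). Our results describe the output when there are too few particles for such bounds to be informative.

**Related work.** The cube-root speed of fitness waves goes back to Tsimring et al. (1996). The form $(24D^2\log N)^{1/3}$, with diffusion constant $D$, was derived from cutoff and tuned-population models (Cohen et al., 2005; Hallatschek, 2011). In our normalization $D=1/2$. Yu et al. (2010) and Schweinsberg (2017) prove results for populations of fixed size in regimes with discrete mutation steps and different scaling laws. The closest rigorous work is that of Roberts and Schweinsberg (2021), who study branching Brownian motion in a prescribed moving frame, without a constraint on population size.

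Our proofs use the many-to-one identity behind the unbiasedness of SMC, additive martingales (Biggins, 1977), and the freezing picture of Derrida and Spohn (1988).

## B Proofs

Throughout, $\ell=\log N$. We call a move of $Q$ a *mutation* and an overwriting event a *selection*. By (2), for any quantities $\xi^a$ carried by the particles,
$$\sum_{a,b}\pi_{ab}(x)\,(\xi^a-\xi^b)=\sum_a(x^a-\bar x)\,\xi^a .\tag{5}$$

### B.1 Locality and lineages

Call $f$ *Lipschitz* if $|\nabla_{iv}f|\le C$ for all $i,v$. Extensive functions are Lipschitz. By (A1), $(\partial_t+L_t)^jU_t$ is extensive for $j=0,1,2$.

**Lemma 5.** *Let $F$ be Lipschitz and put $f_s=Q_{s,t}F$. Then $f_s$ is Lipschitz, and*
$$\log\mathbb E_Q\big[e^{\lambda(f_{s'}(Z_{s'})-f_s(Z_s))}\mid Z_{[0,s]}\big]\le C\lambda^2d\,(s'-s)\quad(|\lambda|\le1,\ s\le s'\le t),\tag{6}$$
$$\log\mathbb E_Q\,e^{\lambda(F(Z_t)-\mathbb E_QF(Z_t))}\le C\lambda^2d\quad(\lambda\in\mathbb R).\tag{7}$$
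*If $F$ is extensive and $f,g\in\{U_s,f_s\}$, then $\Gamma_s(f,g)$ is Lipschitz, and $|\frac{d}{ds}\mathcal E_s(f,g)|\le Cd$ between observation times.*

*Proof.* Run two copies of $Q$ with common Poisson clocks, from states that differ only at $i$ (Liggett, 1985). A discrepancy reaches $k$ only along a chain of successive rings. This has probability at most $\sum_{n\ge\mathrm{dist}(i,k)/C}C^n/n!$, which decays faster than any exponential in the distance. Balls grow at most exponentially. Hence the expected number of discrepancies is bounded, and $f_s$ is Lipschitz.

The martingale $f_s(Z_s)$ has bounded jumps, at total rate at most $Cd$. This gives (6). McDiarmid's inequality for $f_0(Z_0)$ then gives (7) for $|\lambda|\le1$. For $|\lambda|>1$, use that the oscillation of $F$ is at most $Cd$.

Now let $F=\sum_kF_k$ be extensive. A mixed difference of $Q_{s,t}F_k$ at sites $i,j$ is at most twice the smaller of the two first differences, in supremum norm. It therefore decays faster than exponentially in $\mathrm{dist}(i,k)+\mathrm{dist}(j,k)$. Summing gives $\sum_{i,v}\|\nabla_{iv}\nabla_{jw}f_s\|_\infty\le C$. Thus $\Gamma_s(f,g)$ and $\partial_sf_s=-L_sf_s$ are Lipschitz. It follows that $(\partial_s+L_s)\Gamma_s(f,g)=O(d)$. ∎

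We repeatedly use the entropy inequality
$$\mathbb E_\mu g\le D_{\rm KL}(\mu\|Q)+\log\mathbb E_Qe^g.$$
With (7), it gives, for Lipschitz $F$,
$$|\mathbb E_\mu F(Z_t)-\mathbb E_QF(Z_t)|\le C\sqrt{d\,D_{\rm KL}(\mu\|Q)}.\tag{8}$$

For a particle $a$ alive at time $t$, let $\Lambda_t^a$ be the integral of $U_s-\bar U_s$ along its ancestral path. Define the *lead* $D_t$ and the *budget* $\mathcal K_t$ by
$$D_t=\max_aU_t(Z^a_t)-\bar U_t,\qquad\mathcal K_t=(K+2)\ell+\mathbb E\int_0^tD_s\,ds .$$

**Lemma 6.** *Let $J$ be any particle alive at time $t$, possibly chosen using the whole run. Then*
$$D_{\rm KL}\big(\mathrm{Law}(Z^J_{[0,t]})\,\|\,Q\big)\le(K+2)\ell+\mathbb E\Lambda^J_t\le\mathcal K_t .\tag{9}$$
*Consequently, every Lipschitz $F$ satisfies*
$$\mathbb E\max_a|F(Z^a_t)-\mathbb E_QF(Z_t)|\le C\sqrt{d\,\mathcal K_t}.\tag{10}$$

*Proof.* Let $g$ be a bounded function of $Z_{[0,t]}$ with $\mathbb E_Qe^g=1$. Put $\xi_s=\mathbb E_Q[e^g\mid Z_{[0,s]}]$ and
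$$\Sigma_s=\sum_a\xi_s(Z^a)\,e^{-\Lambda^a_s}.$$
By (5), the drift due to selection cancels the derivative of the exponential. So $\Sigma$ is a nonnegative local martingale between observation times.

Initially $\mathbb E\Sigma=N$, and each of the $K+1$ resamplings at the $\tau_k$ multiplies $\Sigma$ by at most $N$. Hence $\mathbb Ee^{g(Z^J)-\Lambda_t^J}\le N^{K+2}$. Apply Jensen's inequality and take the supremum over $g$ to obtain (9).

For (10), let $J$ be the maximizer and apply the entropy inequality to $\lambda|F-\mathbb E_QF|$. Use (7) and $\mathcal K_t\ge\log2$, and optimize over $\lambda$. ∎

### B.2 Proof of Theorem 1

Put $\epsilon=(\ell/d)^{1/3}\le1$. Let $X^a_t$ and $B_t^a$ be the values of $U_t$ and $(\partial_t+L_t)U_t$ at particle $a$, each minus its mean under $Q$. For $0<p\le C$, define
$$\Phi_t=\log\sum_ae^{pX_t^a},\qquad\omega_a=e^{pX^a_t-\Phi_t},\qquad\mathrm{Ent}(\omega)=-\sum_a\omega_a\log\omega_a .$$

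**Step 1: The drift of $\Phi$.** A selection changes $\Phi$ by $\log(1+\omega_a-\omega_b)$, where $0\le\omega_a-\omega_b\le1$. This is at least $(\omega_a-\omega_b)\log2$.

A mutation that changes $X^a$ by $j$, with $|j|\le C$, changes $\Phi$ by
$$\log\big(1+\omega_a(e^{pj}-1)\big)\ge\omega_a\,pj+c\,\omega_a(1-\omega_a)\,p^2j^2 .$$
By (5), the drift of $\Phi$ between observation times is therefore at least
$$\log2\sum_a\omega_a(X^a-\bar X)+cp^2\sum_a\omega_a(1-\omega_a)\,\Gamma_t(U_t,U_t)(Z^a_t)-p\max_a|B^a| .\tag{11}$$
We have $p\sum_a\omega_aX^a=\Phi-\mathrm{Ent}(\omega)$. Also $\Phi\ge p\max_aX^a$ and $\Phi\ge\ell+p\bar X$. Hence
$$p\sum_a\omega_a(X^a-\bar X)\ge\max\{pD-\ell,\ \ell-\mathrm{Ent}(\omega)\}.\tag{12}$$

**Step 2: Upper bounds.** For $s\le t$, inequality (10) gives
$$\mathbb E\max_a|B_s^a|\le C\sqrt{d\mathcal K_t},\qquad\mathbb E|\Phi_s|\le\ell+Cp\sqrt{d\mathcal K_t}.$$
Integrate (11) over each interval between observations, up to time $t$, and use the first bound in (12). This gives
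$$\mathcal K_t\le t\ell/p+C\ell+Cp\sqrt{d\mathcal K_t}.$$
Since $\mathcal K_t$ is finite, it follows that $\mathcal K_t\le C(t\ell/p+\ell+p^2d)$. The choice $p=t^{1/3}\epsilon$ yields
$$\mathcal K_t\le Cd\,(t^{2/3}\epsilon^2+\epsilon^3).\tag{13}$$
Both upper bounds now follow from (8) and (9).

**Step 3: Lower bounds.** Take $p=\epsilon$. The first two terms of (11) are nonnegative, and we show that one of them is large.

- If $\max_a\omega_a\ge0.9$, then $\mathrm{Ent}(\omega)\le0.33+0.1\ell\le0.6\ell$. By (12), the first term is at least $c\ell/p=cd\epsilon^2$.
- Otherwise $\sum_a\omega_a(1-\omega_a)\ge0.1$. The second term is then at least $c\epsilon^2\min_a\Gamma_t(U_t,U_t)(Z_t^a)$.

By (A3), (10) and (13), the expected drift is at least $d\epsilon^2(c-Ct^{1/3}-C\epsilon^{1/2})$. Fix a small constant $t_0<\tau_1$, and let $\epsilon$ be below a small constant. The latter is the condition $N\le e^{cd}$. The expected drift is then at least $cd\epsilon^2$ on $[0,t_0]$.

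Since $\mathbb E\Phi_0\ge-C\epsilon\sqrt{d\ell}$ and $p\max_aX^a\ge\Phi-\ell$, we obtain
$$\mathbb E\max_aX_t^a\ge c\,t\,d\epsilon-Cd\epsilon^{3/2}\qquad(t\le t_0).$$
Let $J$ be the ancestor of the output at time $t_0$. By (9), $\mathbb E\Lambda^J_{t_0}\ge-C\ell$. Therefore, for small $\epsilon$,
$$\int_0^{t_0}\big(\mathbb EU_t(\hat Z_t)-\mathbb E_QU_t(Z_t)\big)dt=\mathbb E\Lambda^J_{t_0}+\mathbb E\int_0^{t_0}\big(\max_aX^a_t-D_t\big)dt\ge c\,d\epsilon ,$$
where (13) controls the integral of $D$. This proves the second lower bound. The first follows from (8). ∎

### B.3 The Brownian system with fixed $N$

We allow each particle to carry a constant drift $\mu^a$, which is copied along with its position. Constants in this subsection may depend on $N$ and on $\max_a|\mu^a|$.

**Lemma 7.** *The system does not explode, and almost surely all particles eventually descend from one initial particle. Without drifts, $(x^a-\bar x)_a$ has a unique stationary law. This law has all moments, and $x^a(t)/t$ converges in probability to*
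$$\kappa_N=\mathbb E_{\rm stat}\,\frac1N\sum_a(x^a-\bar x)^2\in(0,\infty).$$

*Proof.* Let $D=\max_ax^a-\bar x$ and $\Psi=\log\sum_ae^{x^a-\bar x}$. Then $\max(D,\ell)\le\Psi\le D+\ell$. The sublevel sets of $\Psi$ are compact in centered coordinates.

Selections occur at total rate at most $ND$, and each raises $\Psi$ by at most $\log2$. The highest particle is copied at rate $D$, and this lowers $\Psi$ by at least $D/N-\log2$. The first two derivatives of $\Psi$ are bounded. Hence the generator $\mathcal A$ satisfies
$$\mathcal A\Psi^k\le C_k-c_k\Psi^{k+1}\qquad(k\ge1).$$
This gives non-explosion, bounded moments, and recurrence to a compact set.

From that set, the following has probability bounded below. First, particle 1 moves far ahead of the others, with no selection. It is then copied in the next $N-1$ selections, while the particles move little. Its copies stay above the mean until the last of these selections, so they replace all other particles. Recurrence gives the claim about ancestry.

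Now let the drifts vanish. Paths with no selection for one unit of time give a common minorization on each compact set. Together with the drift inequality, this implies positive Harris recurrence with all moments finite (Meyn and Tweedie, 1993).

By (5), $\bar x$ has drift $N^{-1}\sum_a(x^a-\bar x)^2$. Its martingale part has variance $O(t)$. The ergodic theorem gives the limit, which is positive because the stationary law has a component with a density. ∎

For $N=2$, the gap $y=|x^1-x^2|$ has generator $\partial_y^2$ and is reset to zero at rate $y/2$. Its stationary density is proportional to $\mathrm{Ai}(2^{-1/3}y)$. The value of $\kappa_2=\mathbb Ey^2/4$ follows from $\int_0^\infty\mathrm{Ai}=1/3$ and $\int_0^\infty y^2\mathrm{Ai}(y)\,dy=\mathrm{Ai}(0)$.

### B.4 Proof of Theorem 2

Measure time in units of $\ell^{1/3}$ and space in units of $\ell^{2/3}$. The Brownian motions now have variance $1/\ell$ per unit time, selections have rates $\ell\pi_{ab}$, and the speed is $w_N=\kappa_N\ell^{-1/3}$. We must show that $w_N\to6^{1/3}$.

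Start the centered system in stationarity, with $\bar x(0)=0$. Write
$$m=\bar x,\qquad x^+=\max_ax^a,\qquad D=x^+-m,\qquad M(t)=\int_0^tm .$$
For $p\ge0$ and $u\ge t$, define
$$H(t,p)=\frac1\ell\log\frac1N\sum_ae^{\ell px^a(t)},\qquad\Xi(t,p)=H(t,p)-p\,x^+(t)+1,$$
$$\phi(t,u)=M(t)+H(t,u-t)+\frac{(u-t)^3}6 .$$
Let $\omega_a\propto e^{\ell px^a}$ be normalized weights. Then $\Xi\in[0,1]$ and $\max_a\omega_a=e^{-\ell\Xi}$.

**Step 1: Uniform moment bounds.** As in (11)–(12), the drift of $H(\cdot,1)$ is at least $(D-1)\log2$. By stationarity,
$$(\mathbb ED-1)\log2\le w_N=\mathbb E[x^+(1)-x^+(0)] .$$
Let $\delta^a$ be the displacement during $[0,1]$ along the ancestral path of particle $a$. The proof of Lemma 6, applied with $e^g=e^{\ell\delta^2/4}/\sqrt2$, gives
$$\mathbb E\max_a(\delta^a)^2\le6+4\,\mathbb ED .$$
Since $x^+(1)-x^+(0)\le\max_a\delta^a$, we get $w_N\le\sqrt{6+4\mathbb ED}$. Hence $\mathbb ED\le C$.

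Selections and the Itô correction only increase $H(\cdot,1)$. So $x^+(1)-x^+(0)$ is at least $-1$ plus a martingale increment of variance at most $1/\ell$. Thus $x^+(1)-x^+(0)$ is bounded in $L^2$, and it suffices to prove that it converges to $6^{1/3}$ in probability.

**Step 2: The evolution of $\phi$.** Fix $u$, and put $p=u-t$ and $g(w)=w-\log(1+w)$. Itô's formula and (5) give
$$d\phi(t,u)=-R(t,p)\,dt+d\mathcal M_t,\qquad R=\frac{p^2}2\sum_a\omega_a^2+\sum_{a,b}\pi_{ab}\,g(\omega_a-\omega_b).\tag{14}$$
Here $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle\le\ell^{-1}(p^2+D)\,dt$. By Step 1, it tends to zero uniformly on $[0,u]$ in probability. Since $0\le g(w)\le w^2/2$ for $w\ge0$,
$$0\le R\le(p^2+D)\,e^{-\ell\Xi}.\tag{15}$$

We claim that $R$ is nearly nondecreasing in $p$. Set
$$\tilde R=\frac{p^2}2\sum_a\omega_a^2+D\sum_ag(\omega_a).$$
A particle $b$ below the mean has $\omega_b\le1/N$, and $g'(w)\le w$. So replacing $g(\omega_a-\omega_b)$ by $g(\omega_a)$ in (14) costs at most $D/N$. Replacing the resulting factor $(x^a-m)_+$ by $D$ costs at most
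$$\sum_a(x^+-x^a)\,\omega_a^2\le\sup_{y\ge0}ye^{-\ell py}\le\frac1{\ell p}.$$
Therefore
$$|R-\tilde R|\le D/N+1/(\ell p).\tag{16}$$
For any smooth convex $f$,
$$\partial_p\sum_af(\omega_a)=\ell\,\mathrm{Cov}_{a\sim\omega}\big(f'(\omega_a),x^a\big)\ge0,$$
because both arguments increase with $x^a$. Hence $\tilde R$ is nondecreasing in $p$.

**Step 3: Passing to a limit.** The process $m$ is nondecreasing, up to a Brownian motion of variance $1/(N\ell)$ per unit time. For $t\le u-1$, equation (14) gives
$$M(t)+(u-t)\,x^+(t)-1\le\phi(t,u)\le uD(0)+u^3/6+\sup|\mathcal M| .$$
So the suprema of $|m|$ and $|x^+|$ on bounded intervals are tight.

It follows that $\phi$ is locally Lipschitz in $u$, with a tight constant. By (14)–(15), for each $u$ it is also Lipschitz in $t$, up to a vanishing error. Moreover, $|x^+-H(\cdot,p)/p|\le1/p$.

Thus every subsequence has a further subsequence along which $(\phi,M,x^+)$ converges in law, locally uniformly, to a continuous limit. We use Skorokhod's representation and keep the same symbols for the limits. The limit $M$ is convex. Let $m$ be its right derivative, to which the means converge at its continuity points. Then $D=x^+-m\ge0$ is right-continuous, lower semicontinuous and stationary.

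Almost surely, the limit has the following properties.

- **(a)** $H(t,\cdot)$ is convex, vanishes at $0$, and has slopes in $[m(t),x^+(t)]$. The function $\Xi(t,\cdot)$ is convex, nonincreasing and nonnegative, with $\Xi(t,0)=1$.
- **(b)** For $s\le t$, the difference $\phi(s,u)-\phi(t,u)$ is nondecreasing in $u\ge t$.
- **(c)** $\phi(\cdot,u)$ is constant on every time interval on which $\Xi(t,u-t)>0$.

Property (a) is inherited from finite $N$. Property (b) follows from (14) and (16), and (c) follows from (14) and (15). In both cases one first takes rational arguments with $u>t$, and then uses continuity.

By (b), $\phi(t,t+p)-\phi(t,t)\le\phi(s,t+p)-\phi(s,t)$. Divide by $p$, let $p\downarrow0$, and use (a). This gives $m(t)\le x^+(s)+(t-s)^2/2$, that is,
$$D(t)\ge x^+(t)-x^+(s)-\tfrac12(t-s)^2\qquad(s\le t).\tag{17}$$

**Step 4: The speed of the front.** Put $\sigma=\sqrt{2D}$. We show that the limit satisfies
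$$x^+(t)-x^+(s)\ge\int_s^t\sigma(r)\,dr .\tag{18}$$

Fix rational $s\ge0$ and $\beta,\delta>0$. In the finite system, mark a highest particle at time $s$. When a marked particle $a$ is copied, mark the copy with probability $\beta/(x^a-m)$. Stop when some marked particle has $x^a-m\le\beta$.

Until then, no marked particle is overwritten. The marked particles form a branching Brownian motion with branching rate $\ell\beta$ and variance $1/\ell$, which we continue independently afterwards.

The maximum of standard branching Brownian motion, divided by time, tends to $\sqrt2$ almost surely (see Bramson, 1978). Hence the extremes of the marked process are $x^+(s)\pm\sqrt{2\beta}\,r+o(1)$ in probability, uniformly in the elapsed time $r\le\delta$. In the limit we obtain, almost surely,
$$x^+(s)-\sqrt{2\beta}\,\delta-m(s+\delta)>\beta\quad\Longrightarrow\quad x^+(s+\delta)\ge x^+(s)+\sqrt{2\beta}\,\delta .$$
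This extends to real arguments, because $x^+$ is continuous and $m$ is upper semicontinuous.

By right-continuity of $m$, the lower right derivative of $x^+$ at $s$ is at least $\sigma(s)$ whenever $D(s)>0$. If $D(s)=0$, it is nonnegative, since $x^+\ge m$ and $m$ is nondecreasing. So the continuous function $x^+$ is nondecreasing, and (18) follows.

**Step 5: The lead is constant.** We first prove a minimum principle:
$$\sigma\ge\alpha>0\ \text{ on }[t,t+\alpha]\quad\Longrightarrow\quad\sigma\ge\alpha\ \text{ on }[t,\infty).\tag{19}$$
Suppose it fails. For some $\alpha'\in(0,\alpha)$, there is then a first time $r>t+\alpha$ with $\sigma(r)\le\alpha'$. By (17) and (18),
$$D(r)\ge\int_{r-\alpha'}^r\sigma-\frac{\alpha'^2}2>\frac{\alpha'^2}2,$$
which is a contradiction.

The quantity $\inf_{r\ge t}\sigma(r)$ is nondecreasing in $t$, and its law does not depend on $t$. It is therefore almost surely constant in $t$. Call it $\nu$.

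We have $\nu>0$. Otherwise (19) and right-continuity would force $D\equiv0$, and hence $\Xi\equiv1$. By (c), the function
$$\phi(t,u)=M(t)+(u-t)x^+(t)+(u-t)^3/6$$
would not depend on $t$. This is impossible, since its coefficient of $u^2$ is $-t/2$.

Fix $t\ge\nu$. By (19), for every $\alpha>\nu$ the interval $[t,t+\alpha]$ contains a point where $\sigma<\alpha$. By lower semicontinuity, $\sigma(r)=\nu$ for some $r\in[t,t+\nu]$. Inequality (17) then gives $x^+(r)-x^+(r-\nu)\le\nu^2$.

The function $x^+(s)-\nu s$ is nondecreasing by (18). It is therefore constant on $[r-\nu,r]$, an interval containing $t$. Since $t$ was arbitrary, this continuous function takes only countably many values on $[\nu,\infty)$, so it is constant there. Using (18) and right-continuity once more,
$$\frac{dx^+}{dt}=\nu,\qquad D=\frac{\nu^2}2\qquad\text{on }(\nu,\infty).$$

**Step 6: Identifying the speed.** For $t>\nu$ and $p=u-t$,
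$$\frac d{dt}\big[\phi(t,u)-\Xi(t,u-t)\big]=-D+p\nu-\frac{p^2}2=-\frac{(p-\nu)^2}2 .\tag{20}$$
Let $\chi(p)=1-\frac12\int_0^p(q-\nu)^2dq$, and let $p_0$ be its unique zero. Follow each line $t+p=u$ backwards from $p=0$, where $\Xi=1$. By (c) and (20), $\Xi(t,p)=\chi(p)$ for $p\le p_0$. By (a), $\Xi(t,p)=0$ for $p\ge p_0$.

Convexity requires $\chi''(p)=\nu-p\ge0$ on $(0,p_0)$, so $p_0\le\nu$. For $p>p_0$, equation (20) gives $-\partial_t\phi=(p-\nu)^2/2$. By (b) this is nondecreasing in $p$, so $p_0\ge\nu$. Hence
$$0=\chi(\nu)=1-\nu^3/6 .$$

Thus $x^+(3)-x^+(2)=6^{1/3}$ in every subsequential limit. By stationarity and Step 1, $w_N\to6^{1/3}$. ∎

### B.5 Proofs of Theorem 3 and Corollary 4

Put $f_s=Q_{s,t}F$. Constants may now depend on $N$.

**Step 1: Linear response.** Let $L^\theta_s$ be the generator of $Q^\theta$. Duhamel's formula gives
$$\mathbb E_{Q^\theta}F(Z_t)-\mathbb E_QF(Z_t)=\int_0^t\mathbb E_{Q^\theta}\big[(L_s^\theta-L_s)f_s(Z_s)\big]ds .$$
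Also $(L^\theta_s-L_s)f_s=\theta_s\Gamma_s(U_s,f_s)+O(d\theta_s^2)$. In particular, the left side is $O(d\|\theta\|_\infty)$ for every Lipschitz $F$. Apply this bound to the Lipschitz function $\Gamma_s(U_s,f_s)$ in the integrand. This proves (4).

**Step 2: Reduction to short windows.** Let $J$ attain the maximum in (3). By (7), $f_0(Z_0^J)$ differs from $\mathbb E_QF(Z_t)$ by $O(\sqrt d)$ in $L^1$. We may therefore assume $t>0$.

Fix $R\ge1$ and put $\tau=Rd^{-1/3}$. Let $\Delta(s)$ be the increment of $f_r(Z^J_r)$ over $[s,s+\tau]\cap[0,t]$, divided by $Rd^{1/3}$. Then
$$F(Z^J_t)-f_0(Z^J_0)=d^{2/3}\int_{-\tau}^t\Delta(s)\,ds .$$
Let $\gamma(s)$ be the $2\times2$ matrix of the form $d^{-1}\mathcal E_s$ on the pair $(U_s,f_s)$. It is bounded, and $\gamma_{11}\ge c$ by (A3). The remainder in (4) is $O(d^{1/3})$ for our choice of $\theta$. It thus suffices to show that
$$\Delta(s)-\kappa_N\,\gamma_{11}(s)^{-1/3}\gamma_{12}(s)\,\mathbf 1_{s\ge0}\longrightarrow0\tag{21}$$
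in $L^1(ds\otimes\mathbb P)$, as $d\to\infty$ and then $R\to\infty$.

For $1\le A\le d^{1/3}$, apply (6) with $\lambda=\pm Ad^{-1/3}$. For a suitable constant $C_0$, the variable $\exp\{AR(|\Delta(s)|-C_0A)_+\}$ has conditional mean at most $3$ under $Q$, given the past. Apply the entropy inequality and (9) to a grid of disjoint windows, and integrate over the offset of the grid. Since $\mathcal K_T\le Cd^{1/3}$, for large $d$ we obtain
$$\mathbb E\int_{-\tau}^t(|\Delta(s)|-C_0A)_+\,ds\le\frac{\tau}{AR}\Big(\mathcal K_T+\big(\tfrac T\tau+2\big)\log3\Big)\le\frac CA .$$
This is uniform integrability, with a constant independent of $R$. It remains to prove (21) in probability, for $s$ uniform on $[0,t]$ and independent of the run. Windows containing an observation time or the endpoint $t$ have vanishing probability.

**Step 3: The local limit.** Use $X$ and $B$ from Appendix B.2. At time $s_r=s+rd^{-1/3}$, set
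$$x^a(r)=d^{-1/3}(X^a_{s_r}-\bar X_s),\qquad\mu^a(r)=d^{-2/3}B^a_{s_r}.$$
Let $y^a(r)$ be $d^{-1/3}$ times the increment of $f$ since time $s$, along the ancestral path of particle $a$.

The initial data $(x(0),\mu(0),\gamma(s))$ are tight. This follows from (10), (13) and $\max_a|X^a-\bar X|\le ND$. Pass to a subsequence along which they converge in law.

In the new time, selections occur at rates $\pi_{ab}(x)$ and copy the triple $(x,\mu,y)$. Realize them by thinning Poisson random measures that are independent of the mutation clocks. Between selections,
$$dx^a=\mu^a\,dr+dM_1^a,\qquad dy^a=dM_2^a,$$
where $M^a$ collects the compensated mutations at label $a$.

These martingales have jumps of size $O(d^{-1/3})$, and are orthogonal for different labels. Their bracket densities are $d^{-1}\Gamma_{s_r}$, evaluated on $(U,f)$ at particle $a$. By Lemma 5 and (10), these densities differ from $\gamma(s)$ by $o(1)$ in $L^1$. Between selections, $\mu^a$ has bracket density $O(d^{-2/3})$. Its drift is $O(d^{-1/3})$ in $L^1$, by (10) applied to $(\partial_t+L_t)^2U_t$.

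The $M^a$ remain martingales after conditioning on the initial data and the selection measures. A martingale with vanishing jumps whose bracket converges to $\gamma r$ converges to Brownian motion with covariance $\gamma$ (Ethier and Kurtz, 1986, Theorem 7.1.4). So the $M^a$ converge, jointly with these data, to Brownian motions that are conditionally independent given $\gamma$, and conditionally independent of the data.

The particles are a function of these inputs. This function is almost surely continuous under the limiting law, because $\pi$ is continuous and the limit does not explode. Therefore $x$ converges to the Brownian system with variance $\gamma_{11}$ and inherited constant drifts.

**Step 4: Long windows.** By Lemma 7, all limiting particles eventually share one ancestor, and hence one drift $\mu$. Brownian scaling then gives
$$x^a(R)/R\to\mu+\kappa_N\gamma_{11}^{2/3}.$$
Along every surviving lineage, the accumulated $M_1$ divided by $R$ thus tends to $\kappa_N\gamma_{11}^{2/3}$.

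Write $M_2=(\gamma_{12}/\gamma_{11})M_1+M^\perp$. Given $\gamma$, the processes $M^\perp$ are independent of the genealogy. Along each of the $N$ lineages they contribute a centered Gaussian of variance $O(R)$. Hence
$$\max_a\big|y^a(R)/R-\kappa_N\gamma_{11}^{-1/3}\gamma_{12}\big|\to0\quad\text{in probability as }R\to\infty .$$
Finally, $\Delta(s)$ is one of the values $y^a(R)/R$. Every subsequence therefore has a further subsequence along which (21) holds. This proves (3). ∎

**Proof of Corollary 4.** Apply Theorem 3 to $F=U_t$ and integrate over $t$. Dominated convergence applies by (10) and (13). Apply the theorem also to each $W_k$, before the resampling at $\tau_k$. The quantity $\log N^{-1}\sum_ae^{W_k(Z^a)}$ lies between the smallest and the largest $W_k(Z^a)$. By Fubini's theorem, the corrections in (4) add up to
$$\int_0^T\theta_s\,\mathcal E_s(U_s,A_s)\,ds=\kappa_N\,\mathcal G .\qquad∎$$
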